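\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\title{A Sharp Angle Condition for Prescribed-Time and Event-Triggered Control of Matrix-Scaled Networks under Arbitrary Link Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies when a matrix-scaled network of $n\ge3$ single integrators can meet a user-defined deadline without coordinating the times at which its undirected links are used. Each agent is assigned an angle, computed from eigenvalue bounds on the scaling matrices. If the angles sum to less than $\pi$, the standard prescribed-time law reaches consensus under every persistently connected link schedule, on every connected graph and in every dimension. The constant is exact: in dimension at least two, whenever the sum exceeds $\pi$, some scaling matrices with the same bounds make the states diverge when one agent polls all the others in turn. In particular, the tolerable rotation angle, which is $\pi/2$ when all links are always active, becomes exactly $\pi/n$ on stars and complete graphs. On every connected graph of radius $R$ it lies between $\pi/n$ and $80R/n$. Under the angle condition, we also give an asynchronous event-triggered controller. Its control effort and, for a positive triggering threshold, its number of events are bounded independently of the schedule. It attains any given accuracy at the deadline if the threshold is small and the schedule connects the network sufficiently many times.
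\end{abstract}

\section{Introduction}
Animals in a group and vehicles in a fleet reach common decisions through local encounters whose order nobody plans. A central achievement of consensus theory (see \cite{survey} for an overview) is that the order does not matter for convergence. If interactions are reciprocal and keep connecting the network, the agents agree \cite{jadbabaie,moreau,hendrickx}. This fact underlies the design of asynchronous and gossip protocols \cite{boyd}.

Scaled consensus asks the agents to settle at assigned ratios \cite{roy}, and it also tolerates switching links \cite{meng}. Matrix-scaled consensus (MSC) replaces each ratio by a positive or negative definite matrix, which need not be symmetric \cite{trinh1,trinh2}. Rotations are the main nonsymmetric example, since they let one control law generate polygons and other multi-cluster patterns. On a fixed connected undirected graph, every definite scaling is admissible \cite{trinh1}, so rotations up to $\pi/2$ are tolerated whatever the size of the network. The same equations describe agents with misaligned frames, and stability criteria for their time-invariant form are given in \cite{ahn,li}.

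When agreement is needed by a deadline, prescribed-time control uses a gain that grows as the deadline approaches \cite{song}, and a change of time variable reduces the analysis to an asymptotic one \cite{yucelen}. Event-triggering at the agents \cite{seyboth} or on the links \cite{xiao} reduces the communication load. Sunny and Warier \cite{sunny} combined these techniques for matrix-scaled networks. Their controller uses a fixed graph and a common sequence of sampling instants. As they point out, its sampling period tends to zero and its gain to infinity. The review \cite{bingol} likewise lists inter-event times, packet loss and network size among the open issues of prescribed-time control.

An implementation with fewer and less regular interactions calls for a matrix-scaled counterpart of the principle that the order of encounters is irrelevant. The Lyapunov function of \cite{sunny} cannot supply it, because that function depends on the active graph. This article gives the counterpart and locates its limit. Theorem~\ref{thm1} proves consensus under all persistently connected schedules when a sum of $n$ angles is less than $\pi$. It also shows that no weaker condition on the same eigenvalue bounds suffices for all graphs. Theorem~\ref{thm2} shows that the restriction is not peculiar to high degrees: on every graph of logarithmic radius, the tolerable angle is $1/n$ up to a logarithmic factor. Theorem~\ref{thm3} gives an event-triggered controller that, under the angle condition, reaches a given accuracy with finitely many events and no common sampling instants.

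The positive results use a nonsmooth Lyapunov function indexed by groups of agents. Passing from agents to groups is the idea behind voter-model duality \cite{holley}, and sine weights are familiar from mixing-time estimates \cite{wilson}. Our effort bound is a matrix-scaled analogue of the total $1$-energy bound of \cite{chazelle}. The angle $\pi/n$ is known to be critical for cyclic pursuit on one fixed directed ring \cite{pavone}. To our knowledge, it has not been identified before as the threshold for all undirected switching.

Section 2 fixes the notation and states the problem. Section 3 contains the results, their proofs and implementation aspects. Conclusions are drawn in Section 4.

\section{Problem Statement and Preliminaries}
\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $1_n$ for the all-ones vector. A real matrix $B$, symmetric or not, is positive definite if $v^TBv>0$ for all $v\ne0$. For a positive or negative definite matrix $S$, we let $\sgn(S)=1$ or $-1$, respectively, and $|S|=\sgn(S)S$. The plane $\mathbb R^2$ is identified with $\mathbb C$, with imaginary unit $\imath$. Thus $e^{\imath\theta}$ is the rotation by $\theta$.

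\textit{Network graph:} The available links form a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$ and $n\ge3$. Agent $i$ has neighbor set $\mathcal N_i$, and $\mathcal N_{\max}=\max_i|\mathcal N_i|$. A set $A\subseteq\mathcal V$ is \emph{proper} if $A\ne\emptyset,\mathcal V$, and \emph{connected} if it induces a connected subgraph. We abbreviate $A\setminus\{i\}$ and $A\cup\{j\}$ by $A-i$ and $A+j$.

Fix a deadline $T>0$. A \emph{schedule} consists of right-continuous functions $a_{ij}=a_{ji}:[0,T)\to\{0,1\}$ that vanish for $(i,j)\notin\mathcal E$ and switch finitely often on compact subintervals. It is \emph{persistently connected} if the links with $\int_0^Ta_{ij}(t)(T-t)^{-1}dt=\infty$ connect all agents.

\begin{lemma}[{\cite[Theorem 1]{trinh1}}]\label{lem1}
Let the matrices $B_i$ be positive definite. On a fixed connected undirected graph, every solution of $\dot q_i=B_i\sum_{j\in\mathcal N_i}(q_j-q_i)$ satisfies $q_i(t)\to(\sum_jB_j^{-1})^{-1}\sum_jB_j^{-1}q_j(0)$ as $t\to\infty$.
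\end{lemma}

\textit{Problem Statement:} Agent $i$ obeys $\dot x_i=u_i$ in $\mathbb R^d$ and has a constant positive or negative definite scaling matrix $S_i$. Put $B_i=|S_i|$ and $M_i=B_i^{-1}$. The aim is to bring every $S_ix_i$ to the virtual consensus point
\[
x^v=\Big(\sum_iM_i\Big)^{-1}\sum_i\sgn(S_i)x_i(0)
\]
at time $T$. With a gain $\beta>0$, the standard prescribed-time MSC law on the active links is
\begin{equation}\label{law}
u_i(t)=-\frac{\beta}{T-t}\sgn(S_i)\sum_ja_{ij}(t)\big(S_ix_i(t)-S_jx_j(t)\big).
\end{equation}
We call the network \emph{schedule-independent} if \eqref{law} yields $S_ix_i(t)\to x^v$ as $t\to T$ for all agents, all initial states and all persistently connected schedules.

As in \cite{sunny}, the scalings are described by
\[
\ul_i=\lambda_{\min}\big((B_i+B_i^T)/2\big),\qquad \bar\lambda_i=\|B_i\|^2,\qquad \ul=\min_i\ul_i,\qquad \bar\lambda=\max_i\bar\lambda_i .
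\]
From these constants we form $\lambda_{ij}=\ul_i+\ul_j$ and
\begin{equation}\label{angles}
\eta=\max_i\big(\bar\lambda_i-\ul_i^2\big)^{1/2},\qquad \theta_i=\arctan\frac{\eta}{\ul_i},\qquad \Theta=\sum_{i=1}^n\theta_i .
\end{equation}
Scalar scalings have $\Theta=0$. If every $B_i$ is a planar rotation by $\theta$ or $-\theta$, then $\Theta=n\theta$. We ask for which values of $\ul_1,\dots,\ul_n,\eta$ schedule-independence is guaranteed, how the answer depends on $\mathcal G$, and how to obtain a controller with finitely many events.

\section{Distributed Prescribed-Time and Event-Triggered Control under Arbitrary Schedules}
We first pass to the scaled states $q_i=S_ix_i$ and, following \cite{yucelen,sunny}, to the time $\tau=\ln(T/(T-t))\in[0,\infty)$. With a prime denoting $d/d\tau$, the closed loop becomes
\begin{equation}\label{dyn}
q_i'=\beta B_i\sum_ja_{ij}(q_j-q_i).
\end{equation}
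Since $a_{ij}=a_{ji}$, the sum $\sum_iM_iq_i=\sum_i\sgn(S_i)x_i$ is conserved. Hence the group sums
\[
s_A=\sum_{i\in A}M_i(q_i-x^v),\qquad A\subseteq\mathcal V,
\]
satisfy $s_\emptyset=s_{\mathcal V}=0$.

Suppose that $\Theta<\pi$. The function $y\mapsto\sum_i\arctan(y/\ul_i)$ increases from $0$ to $n\pi/2>\pi$, so it equals $\pi$ at a unique $\eta_*>\eta$. Define
\[
\alpha_i=\arctan\frac{\eta_*}{\ul_i},\qquad \ell_i=\big(\ul_i^2+\eta_*^2\big)^{1/2},\qquad \kappa=\max_i\frac{\|B_i\|}{\ell_i}<1,\qquad r_A=\sin\Big(\sum_{i\in A}\alpha_i\Big).
\]
Then $r_\emptyset=r_{\mathcal V}=0$, and $\underline r=\min_{A\text{ proper}}r_A>0$. The Lyapunov function is
\begin{equation}\label{lyap}
V=\max_{A\text{ proper}}\frac{\|s_A\|}{r_A},
\end{equation}
and its initial value is denoted by $V_0$. For rotations by $\pm\theta$ one has $r_A=\sin(\pi|A|/n)$ and $\kappa=\cos(\pi/n)/\cos\theta$.

\begin{lemma}\label{lem2}
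Let $\Theta<\pi$. Then $\|q_i-x^v\|\le\eta_*V$ for every $i$. Moreover, whenever $i\in A$ and $j\notin A$,
\begin{gather}
q_j-q_i=B_is_{A-i}+B_js_{A+j}-(B_i+B_j)s_A,\label{gap}\\
\|B_i\|r_{A-i}+\|B_j\|r_{A+j}\le\kappa\lambda_{ij}r_A.\label{sine}
\end{gather}
\end{lemma}
\begin{proof}
We have $\ell_i\cos\alpha_i=\ul_i$ and $\ell_i\sin\alpha_i=\eta_*$. Hence $\|q_i-x^v\|=\|B_is_{\{i\}}\|\le\ell_i\sin\alpha_i\,V=\eta_*V$. Subtracting $q_i-x^v=B_i(s_A-s_{A-i})$ from $q_j-x^v=B_j(s_{A+j}-s_A)$ gives \eqref{gap}. With $\psi=\sum_{k\in A}\alpha_k$, the addition formula gives
\[
\ell_ir_{A-i}=\ul_i\sin\psi-\eta_*\cos\psi,\qquad \ell_jr_{A+j}=\ul_j\sin\psi+\eta_*\cos\psi .
\]
Adding these identities and using the definition of $\kappa$ proves \eqref{sine}.
\end{proof}

For the converse results we take $d=2$ and complex scalars $B_i$ with positive real parts. For a connected set $A$, the \emph{merge} $\Pi_A:\mathbb C^n\to\mathbb C^n$ replaces every $q_i$ with $i\in A$ by $\sum_{j\in A}M_jq_j/\sum_{j\in A}M_j$ and leaves the other entries unchanged.

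\begin{lemma}\label{lem3}
Suppose that a product of merges $\Pi_{A_k}\cdots\Pi_{A_1}$ has an eigenvalue of modulus greater than one. Activate the links inside $A_1,\dots,A_k$ in turn, each set for a sufficiently long fixed duration in $\tau$, and repeat periodically. Then \eqref{dyn} has an unbounded solution. This remains true if a sufficiently short phase with all links active is added to the period.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem1}, the transition matrix over one period tends to the given product as the long durations tend to infinity and the short one tends to zero. The spectral radius is continuous.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm1}
Consider $n\ge3$ agents under the law \eqref{law} on a connected undirected graph $\mathcal G$.
\begin{enumerate}
\item[(a)] If $\Theta<\pi$, the network is schedule-independent. Under every schedule, persistently connected or not, $\|S_ix_i(t)-x^v\|\le\eta_*V_0$ on $[0,T)$.
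\item[(b)] Let $\Theta<\pi$ and $0<\tau_1\le\tau_0$. Suppose that in each $\tau$-interval $[k\tau_0,(k+1)\tau_0]$, $k=0,1,\dots$, the links that are active for a total duration of at least $\tau_1$ connect all agents. Then $V(k\tau_0)\le\gamma^kV_0$, where $\gamma=\kappa+(1-\kappa)e^{-2\beta\ul\tau_1}$. The inputs are bounded on $[0,T)$ if $\gamma\le e^{-\tau_0}$.
\item[(c)] Let $d\ge2$, and let agent $1$ be adjacent to all the others. For any positive numbers $\ul_1,\dots,\ul_n,\eta$ with $\Theta\ge\pi$, there are scaling matrices with exactly these constants for which the network is not schedule-independent. If $\Theta>\pi$, some solution is unbounded under a schedule, periodic in $\tau$, in which agent $1$ polls agents $2,\dots,n$ in turn.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Parts (a) and (b).} Links inside a set $A$ do not change $s_A$. Therefore
\[
s_A'=\beta\sum_{i\in A,\,j\notin A}a_{ij}(q_j-q_i).
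\]
For proper $A$, put $v_A=\|s_A\|/r_A$ and $w_A=\beta\sum_{i\in A,\,j\notin A}a_{ij}\lambda_{ij}$. We substitute \eqref{gap}. Its last term is controlled by $s_A^T(B_i+B_j)s_A\ge\lambda_{ij}\|s_A\|^2$. By \eqref{sine}, its first two terms have total norm at most $\kappa\lambda_{ij}r_AV$. Thus the right derivative of $v_A$ satisfies
\begin{equation}\label{dini}
D^+v_A\le-w_A\,(v_A-\kappa V).
\end{equation}
This also holds when $s_A=0$, since then $D^+\|s_A\|=\|s_A'\|$.

The right side of \eqref{dini} is nonpositive for every set attaining the maximum in \eqref{lyap}. So $V$ is nonincreasing, and Lemma~\ref{lem2} gives the uniform bound in (a). For $\tau\ge\sigma$ we may replace $V$ by $V(\sigma)$ in \eqref{dini}. Integration yields
\begin{equation}\label{window}
v_A(\tau)\le\Big(\kappa+(1-\kappa)\exp\Big(-\int_\sigma^\tau w_A\Big)\Big)V(\sigma).
\end{equation}
Under a persistently connected schedule, $\int_\sigma^\infty w_A=\infty$ for every proper $A$. The limit $V_\infty$ of $V$ then satisfies $V_\infty\le\kappa V(\sigma)$ for every $\sigma$. Hence $V_\infty\le\kappa V_\infty$, so $V_\infty=0$. This proves (a).

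In the setting of (b), the integral of $w_A$ over each interval is at least $2\beta\ul\tau_1$, and \eqref{window} gives $V(k\tau_0)\le\gamma^kV_0$. By Lemma~\ref{lem2}, $\|u_i\|\le2\beta|\mathcal N_i|\eta_*e^{\tau}V(\tau)/T$, which is bounded if $\gamma\le e^{-\tau_0}$.

\textit{Part (c).} On the first two coordinates, let $B_i$ be multiplication by
\begin{equation}\label{bad}
b_1=\ul_1-\imath\eta,\qquad b_j=\ul_j+\imath\eta\quad(j\ge2).
\end{equation}
On the remaining coordinates, let it be multiplication by $\ul_i$. These matrices have the required constants, and it suffices to work in the first two coordinates.

Let $F=\Pi_{\{1,n\}}\cdots\Pi_{\{1,2\}}$ and
\[
P(\zeta)=\prod_{j=2}^n\Big(1+(1-\zeta)\frac{b_1}{b_j}\Big)-\zeta=\prod_{j=2}^n\frac{\lambda_{1j}-\zeta b_1}{b_j}-\zeta .
\]
This polynomial has degree $n-1$, and $P(0)\ne0$. We claim that every root $\zeta$ gives an eigenvalue $1/\zeta$ of $F$. Put $h_n=1$ and $h_{j-1}=(1+(1-\zeta)b_1/b_j)h_j$, so that $h_1=\zeta h_n$. Start from $q_1=h_1$ and $q_j=\zeta h_j$ for $j\ge2$. The recursion is equivalent to
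\[
M_1h_{j-1}+M_j\zeta h_j=(M_1+M_j)h_j ,
\]
so the merge of agents $1$ and $j$ leaves both at $h_j$. Hence $Fq=q/\zeta$, as claimed.

We now fix $\ul_1,\dots,\ul_n$ and follow the roots of $P$ as $\eta$ increases. For $|\zeta|=1$,
\[
|\lambda_{1j}-\zeta b_1|^2-|b_j|^2=2\lambda_{1j}\big(\ul_1-\Rea(\zeta b_1)\big),
\]
and the sign of this expression does not depend on $j$. A root on the unit circle must therefore satisfy $\Rea(\zeta b_1)=\ul_1$. This leaves two candidates, $\zeta=1$ and $\zeta_0=\bar b_1/b_1=e^{2\imath\theta_1}\ne1$. The first is a root for every $\eta$, and it is simple because $P'(1)=-b_1\sum_iM_i\ne0$.

To examine the second candidate, write $\zeta=\zeta_0(1-y)$. Since $\lambda_{1j}-\bar b_1=\bar b_j$, the equation $P(\zeta)=0$ becomes
\begin{equation}\label{cross}
\frac1{1-y}\prod_{j=2}^n\Big(1+y\,\frac{\bar b_1}{\bar b_j}\Big)=e^{2\imath\Theta}.
\end{equation}
The left side equals $1+cy+O(y^2)$, where $c=1+\sum_{j\ge2}\bar b_1/\bar b_j$. Each ratio $\bar b_1/\bar b_j$ has argument $\theta_1+\theta_j\in(0,\pi)$, so $\Ima c>0$. Thus $\zeta_0$ is a root exactly when $\Theta$ is a multiple of $\pi$, and it is then simple. At such a value of $\eta$, the implicit function theorem gives
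\[
\frac{dy}{d\eta}=\frac{2\imath}{c}\frac{d\Theta}{d\eta},\qquad \frac{d|\zeta|}{d\eta}=-\Rea\frac{dy}{d\eta}=-\frac{2\Ima c}{|c|^2}\frac{d\Theta}{d\eta}<0 .
\]
So a root enters the open unit disk whenever $\Theta$ passes a positive multiple of $\pi$, and no root ever leaves it. For every $\Theta>\pi$, the matrix $F$ therefore has an eigenvalue of modulus greater than one. Lemma~\ref{lem3} gives the required polling schedule, which is persistently connected.

If $\Theta=\pi$, then $F$ has the eigenvalue $1/\zeta_0\ne1$ of modulus one. A corresponding left eigenvector $\xi$ satisfies $\xi^T1_n=0$, because $F1_n=1_n$. Start with $\xi^Tq=1$. By Lemma~\ref{lem1}, we can choose the polling durations in round $k=1,2,\dots$ to be at least one, and so long that this round changes $|\xi^Tq|$ by at most $2^{-k-1}$. The resulting schedule is persistently connected, and $|\xi^Tq|\ge1/2$ after every round. Consensus would force $\xi^Tq\to0$, so it is not reached.
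\end{proof}

For example, with three agents and rotations by $\pm\theta$, the nontrivial eigenvalue found above has modulus $1/(4\cos^2\theta)$. It exceeds one exactly when $\theta>\pi/3$. Note also that $F$ depends only on the ratios $b_1/b_j$. Hence a single polling agent rotated by an angle in $(2\pi/n,\pi/2)$ can destabilize an otherwise unscaled network. For $n=100$, a rotation just above $3.6^\circ$ suffices.

Three comments clarify the scope of the converse. First, the condition $\Theta<\pi$ is exact in terms of the constants $\ul_i$ and $\eta$, but we do not claim that it is necessary for every individual choice of matrices. For symmetric $B_i$, for instance, $\sum_iq_i^TM_iq_i$ never increases, whatever the value of $\Theta$.

Second, a schedule that is periodic in $\tau$ switches infinitely often before $T$. If it is stopped after finitely many periods and all links are then activated, consensus is reached. The excursion from a fixed initial state can nevertheless be made arbitrarily large, in contrast with the uniform bound in (a).

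Third, the divergence is not specific to \eqref{law}. Consider any protocol, possibly nonlinear or dynamic, under which the state $q$ tends to $\Pi_Aq$ whenever only the links inside a connected set $A$ remain active. By waiting long enough at each stage, the schedule can map $q$ to within distance one of $Fq$. Let $\xi$ be a unit left eigenvector of $F$ for an eigenvalue $z$ with $|z|>1$. Each round then replaces $|\xi^Tq|$ by at least $|z||\xi^Tq|-1$, so this quantity diverges if it is large initially.

\medskip
\textit{Dependence on the graph:} Define the \emph{angle margin} $\theta^*(\mathcal G)$ as the supremum of all $\theta\in[0,\pi/2)$ such that every network on $\mathcal G$, in any dimension, with $\ul\ge\bar\lambda^{1/2}\cos\theta$ is schedule-independent. This class of scalings contains all rotations by at most $\theta$.

\begin{theorem}\label{thm2}
Let $\mathcal G$ be a connected undirected graph with $n\ge3$ vertices. Let $R\ge1$ be an integer, and let $n_R$ be the number of vertices within distance $R$ of any chosen vertex. Then
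\[
\frac\pi n\le\theta^*(\mathcal G)\le\min\Big\{\frac{\pi}{\mathcal N_{\max}+1},\ \frac{80R}{n_R}\Big\}.
\]
The upper bounds already hold for planar rotations. In particular, $\theta^*(\mathcal G)=\pi/n$ if some vertex is adjacent to all the others, and $\theta^*(\mathcal G)\le80R/n$ if $\mathcal G$ has radius $R$.
\end{theorem}

\begin{proof}
If $\ul\ge\bar\lambda^{1/2}\cos\theta$, then $\eta\le\ul\tan\theta$ and $\Theta\le n\theta$. Theorem~\ref{thm1}(a) gives the lower bound.

Next, let $\pi/(\mathcal N_{\max}+1)<\theta<\pi/2$. Assign $B_i=e^{-\imath\theta}$ to a vertex of maximum degree and $B_i=e^{\imath\theta}$ to all the others. The proof of Theorem~\ref{thm1}(c), applied to that vertex and its neighbors, gives a product of merges with spectral radius greater than one. Lemma~\ref{lem3}, with the additional short phase, gives the first upper bound.

For the second upper bound we may assume that $\theta=80R/n_R<\pi/2$, so that $n_R>50R$. The idea is to carry a group of rotated agents once around a circle along the branches of a spanning tree. An oppositely rotated group then performs the same merges in reverse order.

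\textit{Choice of the groups.} Take a breadth-first spanning tree of the $n_R$ vertices, rooted at the chosen vertex. Number them $1,\dots,n_R$ in depth-first preorder. Let $\mathcal P_k$ be the set of strict ancestors of vertex $k$, so that $|\mathcal P_k|\le R$. Every subtree occupies an interval of numbers, and hence
\begin{equation}\label{preorder}
i<j\le k\ \text{ and }\ i\in\mathcal P_k\quad\Longrightarrow\quad i\in\mathcal P_j .
\end{equation}
Put $\mu=3R+1$ and $\mathcal R_+=\{1,\dots,\mu-1\}\setminus\mathcal P_\mu$. The size $p$ of $\mathcal R_+$ lies in $[2R,3R]$. Put
\[
\nu=n_R-p+1,\qquad \mathcal R_-=\{\nu,\dots,n_R\},\qquad \mathcal U_0=\mathcal P_\mu\cup\mathcal P_\nu .
\]
By \eqref{preorder}, the sets $\mathcal R_+$, $\mathcal R_-$ and $\mathcal U_0$ are disjoint. Let $j_1<\dots<j_N$ be the remaining vertices of the tree. They lie in $[\mu,\nu-1]$, and $N\ge n_R-8R$. For $k=1,\dots,N$, define
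\[
\mathcal U_k=\mathcal U_0\cup\mathcal P_{j_k}\cup\{j_k\}.
\]
Property \eqref{preorder} has the following consequences. Each $\mathcal U_k$ is disjoint from $\mathcal R_\pm$. For $k\ge0$, each set $\mathcal U_k\cup\mathcal R_\pm$ contains all ancestors of its members, so it is connected. Finally, for $k\ge1$,
\begin{equation}\label{nested}
\mathcal U_k-j_k\subseteq\mathcal U_{k-1},\qquad j_k\notin\mathcal U_l\ \ (l<k),\qquad |\mathcal U_k|\le3R .
\end{equation}
For the inclusion, an ancestor of $j_k$ outside $\mathcal U_0$ is some $j_l$ with $l<k$, and it either equals $j_{k-1}$ or is an ancestor of $j_{k-1}$. For the size bound, the three ancestor sets share the root.

Choose $M_i=e^{\pm\imath\theta}$ on $\mathcal R_\pm$ and $M_i=1$ elsewhere. Write $\Pi_k^\pm=\Pi_{\mathcal U_k\cup\mathcal R_\pm}$ and $\Pi_0=\Pi_{\mathcal U_0\cup\mathcal R_+\cup\mathcal R_-}$. The products
\[
F_+=\Pi_0\Pi_N^+\cdots\Pi_1^+,\qquad F_-=\Pi_0\Pi_1^-\cdots\Pi_N^-
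\]
map the subspace $\mathcal X=\operatorname{im}\Pi_0$ into itself.

\textit{The two products are adjoint.} Let $\iota$ be an involution of $\mathcal V$ that exchanges $\mathcal R_+$ with $\mathcal R_-$ and fixes the other vertices. Then $M_{\iota(i)}=\overline{M_i}$. Define $[y,q]=\sum_iM_i\,\overline{y_{\iota(i)}}\,q_i$. For each set $A$ used above we have $[y,\Pi_Aq]=[\Pi_{\iota(A)}y,q]$, because both sides equal
\[
\sum_{i\notin A}M_i\overline{y_{\iota(i)}}q_i+\frac{\big(\sum_{i\in A}M_i\overline{y_{\iota(i)}}\big)\big(\sum_{i\in A}M_iq_i\big)}{\sum_{i\in A}M_i}.
\]
Vectors in $\mathcal X$ are constant on $\mathcal R_+\cup\mathcal R_-$. So on $\mathcal X$ the form is the inner product $[y,q]=\sum_i\Rea(M_i)\,\overline{y_i}q_i$. As $\Pi_0$ is the identity on $\mathcal X$, we get $[y,F_+q]=[F_-y,q]$ for $y,q\in\mathcal X$. Consequently, $F_-F_+$ has an eigenvalue greater than one as soon as $[F_+q,F_+q]>[q,q]$ for a single $q\in\mathcal X$.

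\textit{A vector that grows.} Put $\omega=e^{2\pi\imath/N}$ and $m_k=pe^{\imath\theta}+|\mathcal U_k|-1$. Thus $m_k$ is the sum of the $M_i$ over $(\mathcal U_k-j_k)\cup\mathcal R_+$. Let $q_i=1$ on $\mathcal U_0\cup\mathcal R_+\cup\mathcal R_-$, let $q_i=0$ outside the tree, and let
\[
q_{j_k}=\omega^k\big(1+m_k(1-\bar\omega)\big),\qquad k=1,\dots,N .
\]
Then $m_k\omega^{k-1}+q_{j_k}=(m_k+1)\omega^k$. By \eqref{nested} and induction, $\Pi_k^+$ leaves all of $\mathcal U_k\cup\mathcal R_+$ at $\omega^k$. Since $\omega^N=1$, the final merge $\Pi_0$ changes nothing. All entries of $F_+q$ on the tree have modulus one, so
\[
[F_+q,F_+q]-[q,q]=\sum_{k=1}^N\big(1-|q_{j_k}|^2\big)=2\sin\frac{2\pi}N\sum_{k=1}^N\Big(p\sin\theta-\big(|m_k|^2+\Rea m_k\big)\tan\frac\pi N\Big).
\]
For $p\in[2R,3R]$ we have $|m_k|^2+\Rea m_k\le(p+3R)^2\le12.5\,Rp$. Also $N>0.84\,n_R>42$, which gives
\[
12.5\,R\tan\frac\pi N<\frac{48R}{n_R}<\frac{2\theta}{\pi}\le\sin\theta .
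\]
Every term of the sum is therefore positive. Applying Lemma~\ref{lem3} to $F_-F_+$, with the additional short phase, completes the proof.
\end{proof}

Thus the margin is $O(n^{-1/2})$ on square grids. It lies between $\pi/n$ and $O(n^{-1}\log n)$ on hypercubes, bounded-degree expanders and complete binary trees. Along a family of graphs, it can stay bounded away from zero only if the sizes of balls grow at most linearly in the radius.

\medskip
\textit{Event-triggered implementation:} We now dispense with continuous communication. Links are available only at \emph{contacts}, each involving one link. The contact times $0\le t_1\le t_2\le\dots<T$ either form a finite sequence or tend to $T$. They are otherwise arbitrary and may depend on the states. Simultaneous contacts are processed in any order. A \emph{connected block} is a finite run of consecutive contacts whose links connect all agents.

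Each agent starts with $u_i=0$ and holds its input constant between its own events. It transmits the scaled state that it would reach at the deadline with its present input,
\[
\hat q_i(t)=S_i\big(x_i(t)+(T-t)u_i(t)\big).
\]
This prediction is constant between events. Fix a threshold $\varepsilon\ge0$ and a step $\delta>0$. A contact on $(i,j)$ at time $t_k$ triggers an event if
\begin{equation}\label{trigger}
\|\hat q_i-\hat q_j\|>\varepsilon .
\end{equation}
In that case both agents change their inputs, using the predictions held just before the event:
\begin{equation}\label{update}
u_i^+=u_i-\frac{\delta}{T-t_k}\sgn(S_i)(\hat q_i-\hat q_j),\qquad u_j^+=u_j-\frac{\delta}{T-t_k}\sgn(S_j)(\hat q_j-\hat q_i).
\end{equation}
When $\Theta<\pi$, define
\[
\varrho=1-\delta(1-\kappa)\ul,\qquad C=\frac1{(1-\kappa)\ul\,\underline r},\qquad E=C\sum_i\sin\alpha_i\,\|S_ix_i(0)-x^v\| .
\]
These constants depend neither on the graph nor on the contacts.

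\begin{theorem}\label{thm3}
Let $\Theta<\pi$, and let the step satisfy
\begin{equation}\label{step}
4\delta\max_i\ul_i\le1,\qquad 4\delta\eta^2\le(1-\kappa)\ul .
\end{equation}
Then the controller \eqref{trigger}--\eqref{update} has the following properties for every sequence of contacts.
\begin{enumerate}
\item[(a)] The control effort satisfies $\sum_i\int_0^T\|u_i\|\,dt\le2E$, so the limits $x_i(T)$ exist. If no event occurs after a time $t^*<T$, then $\|u_i(t)\|\le E/(T-t^*)$ on $[0,T)$.
\item[(b)] If $\varepsilon>0$, there are at most $E/(\delta\varepsilon)$ events. In particular, events do not accumulate, even at the deadline.
\item[(c)] If the contacts contain $K$ disjoint connected blocks, then
\[
\|S_ix_i(T)-x^v\|\le\eta_*\big(\varrho^KV_0+C\varepsilon\big),\qquad i\in\mathcal V .
\]
With $\varepsilon=0$ and infinitely many such blocks, consensus at $T$ is exact.
\end{enumerate}
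\end{theorem}

\begin{proof}
An event on $(i,j)$ changes the predictions according to
\begin{equation}\label{jump}
\hat q_i^+=\hat q_i+\delta B_i(\hat q_j-\hat q_i),\qquad \hat q_j^+=\hat q_j+\delta B_j(\hat q_i-\hat q_j).
\end{equation}
This conserves $\sum_iM_i\hat q_i$. Throughout the proof, $s_A$ and $V$ are evaluated at $\hat q$.

\textit{A one-step estimate.} Put $N_i=B_i-\ul_iI$. For a unit vector $v$ we have $v^TN_iv\ge0$ and
\[
\|N_iv\|^2=\|B_iv\|^2-2\ul_iv^TB_iv+\ul_i^2\le\bar\lambda_i-\ul_i^2\le\eta^2 .
\]
By \eqref{step}, $1-\delta\lambda_{ij}\ge1/2$. Therefore
\[
\|I-\delta(B_i+B_j)\|\le\big((1-\delta\lambda_{ij})^2+4\delta^2\eta^2\big)^{1/2}\le1-\delta\lambda_{ij}+4\delta^2\eta^2 .
\]
We combine this with \eqref{sine}, \eqref{step} and $\lambda_{ij}\ge2\ul$. For $i\in A$ and $j\notin A$, the result is
\begin{equation}\label{onestep}
\|I-\delta(B_i+B_j)\|\,r_A+\delta\|B_i\|\,r_{A-i}+\delta\|B_j\|\,r_{A+j}\le\varrho\,r_A .
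\end{equation}
We say that $A$ \emph{separates} a link if it contains exactly one of its endpoints.

\textit{Parts (a) and (b).} For the analysis only, we maintain vectors $c_A\in\mathbb R^d$, $A\subseteq\mathcal V$, such that $\hat q_l=\sum_{A\ni l}c_A$ for every agent $l$. Initially $c_{\{l\}}=S_lx_l(0)-x^v$ and $c_{\mathcal V}=x^v$, and the other vectors vanish.

At an event, consider each set $A$ that separates the link, and name the endpoints so that $i\in A$ and $j\notin A$. Transfer $\delta B_ic_A$ from $c_A$ to $c_{A-i}$, and transfer $\delta B_jc_A$ from $c_A$ to $c_{A+j}$, using the old value of $c_A$ in both cases. The receiving sets do not separate the link, so the order of the sets is immaterial. The two transfers change $\hat q_i$ by $-\delta B_ic_A$, change $\hat q_j$ by $\delta B_jc_A$, and leave the other predictions fixed. For any two agents,
\begin{equation}\label{diff}
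\hat q_i-\hat q_j=\sum_{A:\ i\in A,\ j\notin A}c_A-\sum_{A:\ j\in A,\ i\notin A}c_A .
\end{equation}
Hence the transfers together reproduce \eqref{jump}.

Let $W=\sum_Ar_A\|c_A\|$, and let $g_m=\|\hat q_i-\hat q_j\|$ be the disagreement just before the $m$th event. By \eqref{onestep} and \eqref{diff}, this event decreases $W$ by at least
\[
(1-\varrho)\sum_{A\text{ separating}}r_A\|c_A\|\ \ge\ (1-\varrho)\,\underline r\,g_m=\frac{\delta g_m}{C}.
\]
Since $W$ is nonnegative and starts at $E/C$, we obtain
\begin{equation}\label{budget}
\sum_m\delta g_m\le E .
\end{equation}
Every event has $g_m>\varepsilon$, which proves (b). An event at time $t_k$ adds to each of two inputs a constant of norm $\delta g_m/(T-t_k)$ on $[t_k,T)$. So \eqref{budget} also proves (a). Integrating these constants term by term shows that $S_ix_i(T)=\lim_{t\to T}\hat q_i(t)$.

\textit{Part (c).} A contact does not change $s_A$ unless $A$ separates its link. Suppose that $i\in A$ and $j\notin A$. By \eqref{gap} and \eqref{onestep},
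\[
\|s_A+\delta(\hat q_j-\hat q_i)\|\le\varrho\,r_AV .
\]
If an event occurs, the left side is the new value of $\|s_A\|$. Hence $V$ never increases. If no event occurs, then $\|\hat q_j-\hat q_i\|\le\varepsilon$, and so $\|s_A\|\le\varrho\,r_AV+\delta\varepsilon$.

In a connected block, every proper set separates the link of at least one contact. Applying the above bounds at the last such contact gives
\[
V_{\mathrm{end}}\le\varrho\,V_{\mathrm{start}}+\delta\varepsilon/\underline r .
\]
After $K$ blocks, $V\le\varrho^KV_0+\delta\varepsilon/((1-\varrho)\underline r)=\varrho^KV_0+C\varepsilon$. Lemma~\ref{lem2} completes the proof.
\end{proof}

The constant $\pi$ cannot be increased in Theorem~\ref{thm3} either. Take the matrices \eqref{bad} with $\Theta>\pi$, any $\varepsilon\ge0$, and any step with $\delta\lambda_{1j}<2$ for all $j\ge2$. An event on $(1,j)$ multiplies the difference of the two predictions by $1-\delta\lambda_{1j}$. Let agent $1$ poll each neighbor sufficiently many times in a row. The linear map of one round is then close to $F$ and has an eigenvalue of modulus greater than one. Start from a corresponding eigenvector, scaled so that every nonzero disagreement met in the first round exceeds $\varepsilon$. The same then holds in all later rounds, so there are infinitely many events and the predictions diverge.

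The controller needs a common deadline but no common sampling instants. If contacts are used only up to time $T/2$, all gains are at most $2\delta/T$ and all inputs are at most $2E/T$, whatever the accuracy. A contact requires an exchange only if its link has not been used before or one of the two predictions has changed since the last exchange on it. The number of exchanges is therefore at most the number of links plus $2\mathcal N_{\max}$ times the number of events.

The proofs remain valid when each $\ul_i$ is replaced by a positive lower bound and \eqref{angles} is recomputed. For rotations by at most $\theta$, condition \eqref{step} then reads $4\delta\cos\theta\le1$ and $4\delta\sin^2\theta\le\cos\theta-\cos(\pi/n)$. In particular, $\delta=1/4$ is admissible on every graph when $\theta\le\pi/(2n)$.

\section{Conclusion}
Matrix-scaled networks with undirected links reach consensus at the prescribed time under every persistently connected schedule when their angles sum to less than $\pi$. In dimension at least two, this is the exact condition that the bounds $\ul_i$ and $\eta$ can provide for all graphs. Under it, an asynchronous controller has schedule-independent bounds on its control effort and, for a positive threshold, on its number of events. The angle margin is determined exactly when one agent is adjacent to all the others, and up to a factor of order $R$ on graphs of radius $R$. Its true order on graphs of large radius, such as paths and planar grids, is not settled here.

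\begin{thebibliography}{99}
\bibitem{survey} Y.~Cao, W.~Yu, W.~Ren, and G.~Chen, ``An overview of recent progress in the study of distributed multi-agent coordination,'' \emph{IEEE Trans. Ind. Inform.}, vol.~9, no.~1, pp. 427--438, 2013.

\bibitem{jadbabaie} A.~Jadbabaie, J.~Lin, and A.~S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~6, pp. 988--1001, 2003.

\bibitem{moreau} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp. 169--182, 2005.

\bibitem{hendrickx} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp. 214--218, 2013.

\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp. 2508--2530, 2006.

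\bibitem{roy} S.~Roy, ``Scaled consensus,'' \emph{Automatica}, vol.~51, pp. 259--262, 2015.

\bibitem{meng} D.~Meng and Y.~Jia, ``Scaled consensus problems on switching networks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~6, pp. 1664--1669, 2016.

\bibitem{trinh1} M.~H. Trinh, D.~V. Vu, Q.~V. Tran, and H.-S. Ahn, ``Matrix-scaled consensus,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2022, pp. 346--351; arXiv:2204.10723.

\bibitem{trinh2} M.~H. Trinh, H.~H. Vu, N.-M. Le-Phan, and Q.~N. Nguyen, ``Matrix-scaled consensus over undirected networks,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~11, no.~6, pp. 6678--6691, 2024.

\bibitem{ahn} H.-S. Ahn, M.~H. Trinh, and B.-H. Lee, ``Consensus under misaligned orientations,'' arXiv:1709.02604, 2017.

\bibitem{li} Z.~Li, C.~Li, and R.~T. Rajan, ``On the stability of consensus control under rotational ambiguities,'' arXiv:2409.11979, 2024.

\bibitem{song} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp. 243--251, 2017.

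\bibitem{yucelen} T.~Yucelen, Z.~Kan, and E.~Pasiliao, ``Finite-time cooperative engagement,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~8, pp. 3521--3526, 2019.

\bibitem{seyboth} G.~S. Seyboth, D.~V. Dimarogonas, and K.~H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol.~49, no.~1, pp. 245--252, 2013.

\bibitem{xiao} F.~Xiao, X.~Meng, and T.~Chen, ``Sampled-data consensus in switching networks of integrators based on edge events,'' \emph{Int. J. Control}, vol.~88, no.~2, pp. 391--402, 2015.

\bibitem{sunny} K.~P. Sunny and R.~R. Warier, ``Prescribed-time event-triggered control for matrix-scaled networks,'' arXiv preprint, Sep. 2025.

\bibitem{bingol} \"O.~Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.

\bibitem{holley} R.~A. Holley and T.~M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{Ann. Probab.}, vol.~3, no.~4, pp. 643--663, 1975.

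\bibitem{wilson} D.~B. Wilson, ``Mixing times of lozenge tiling and card shuffling Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~14, no.~1, pp. 274--325, 2004.

\bibitem{chazelle} B.~Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, no.~4, pp. 1680--1706, 2011.

\bibitem{pavone} M.~Pavone and E.~Frazzoli, ``Decentralized policies for geometric pattern formation and path coverage,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~129, no.~5, pp. 633--643, 2007.
\end{thebibliography}

\end{document}
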